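# Approximate equilibria in electronic markets with multiple buyers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ sellers, each posting one price for a distinct item, and $m\ge 2$ buyers who break ties deterministically. A pure Nash equilibrium need not exist. We ask for the smallest $\alpha$ such that there are always prices at which no seller can multiply their profit by more than $\alpha$. With unlimited supply and submodular buyers, the answer is $\Theta(\min\{m,\sqrt{mn}\})$ for $n\ge2$, and it is exactly $m$ when $n$ is unrestricted. The upper bounds hold for all monotone valuations and allow production costs. For submodular buyers and no costs, the same prices obtain a third of the optimal welfare. With unlimited supply and gross substitutes buyers, the answer drops to $\Theta(\sqrt m)$ for every $n\ge 2$, and suitable prices can be found in polynomial time. With a single copy of each item, no finite factor can be guaranteed even if we may choose the order of the buyers. This last fact answers a question of Borodin and Rakheja.

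**Keywords:** approximate equilibria, posted price, gross substitutes, potential function

## 1 Introduction

How close to stable can posted prices be? A seller who charges all buyers the same price has to choose between a high price for a few buyers and a low price for many. A small move by a competitor can reverse this choice. As a result, there are markets in which every pricing leaves some seller wanting to deviate.

Babaioff, Nisan and Paes Leme [2] introduced a full information game in which single-item sellers compete for one buyer with a combinatorial valuation. Borodin and Rakheja [3] studied this game with $m$ submodular buyers. For unlimited supply, they characterized the existence of a market clearing equilibrium and bounded the welfare of pure equilibria. They also gave markets with no pure equilibrium, even up to a small additive error.

These examples do not tell us how strong the incentive to deviate has to be. We measure it by the factor by which a seller can increase their profit, a measure that treats large and small sellers alike. We determine the best factor that can be guaranteed, up to a constant, as a function of the numbers of buyers and sellers. The answer depends on how items substitute for each other. With submodular buyers, one item can replace a large bundle, and the factor grows with the number of sellers. With gross substitutes buyers, one item replaces at most one other, and the factor is $O(\sqrt m)$ however many sellers there are.

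## 2 Related results

For one buyer who breaks ties in favor of larger sets, and no costs, a pure equilibrium always exists [2]. For several buyers, additive $\epsilon$-equilibria can fail to exist [2, 3]. When a pure equilibrium does exist, with unlimited supply, submodular buyers and no costs, it obtains a $1/H_m$ fraction of the optimal welfare, and this is tight [3]. Here $H_m$ is the $m$th harmonic number.

The conflict between captive and contested buyers is familiar from Varian [12]. Babaioff, Lucier and Nisan [1] study it on networks, where the equilibria are typically mixed, and Hajiaghayi and Shin [8] study the complexity of that model. Our lower bound for gross substitutes is a variant of a star network. Closest to our question, Chaudhury, Garg, Sharma and Song [5] show that multiplicative approximate equilibria can fail to exist, for a small constant factor, when two data sellers face buyers with budgets. Our buyers have no budgets. We know of no earlier matching bounds on the factor in the game of [2, 3].

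Our existence proofs use potential functions in the sense of Monderer and Shapley [10]. Obtaining approximate equilibria from an inexact potential is an idea used by Chen and Roughgarden [6]. Settling the players in phases of decreasing scale is an idea used by Caragiannis, Fanelli, Gravin and Skopalik [4] for congestion games. Here the potentials are built from the total utility of the *buyers*, who are not players.

## 3 Preliminaries and Summary of Results

Let $N$ be the set of $n$ sellers and $M=[m]$ the set of buyers, where $m\ge2$. Seller $i$ sells item $i$, pays $c_i\ge0$ for each copy sold, and posts one price $p_i\ge 0$. Buyer $j$ has a monotone valuation $v_j:2^N\to\mathbb R_+$ with $v_j(\emptyset)=0$, and purchases a set $S_j$ maximizing $v_j(S)-p(S)$. As in [3], ties are broken deterministically in favor of a set of largest cardinality. The tie-breaking rules are part of the market. Our upper bounds hold for any tie-breaking rule.

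Unless stated otherwise, supply is unlimited: each seller has $m$ copies. The profit of seller $i$ is $p_i-c_i$ times the number of copies sold. The welfare is $SW=\sum_j (v_j(S_j)-c(S_j))$, and $OPT$ is its maximum. For $\alpha\ge1$, a pricing is an **$\alpha$-equilibrium** if no seller can earn more than $\alpha$ times their current profit by changing their own price.

We write $v(i\mid S)=v(S\cup\{i\})-v(S)$. A valuation is *submodular* if $v(i\mid S)$ is non-increasing in $S$. It is *gross substitutes* [9] if, whenever $S$ is demanded at $\mathbf p$ and $\mathbf p'\ge\mathbf p$, some set demanded at $\mathbf p'$ contains all items of $S$ whose price is unchanged. Additive and unit demand valuations are gross substitutes, and gross substitutes valuations are submodular [7].

We describe a pricing by its *markups* $x_i=p_i-c_i$, which are non-negative in all our constructions. Define
$$A_{j,i}=\max_{S\subseteq N\setminus\{i\}}\big(v_j(S\cup\{i\})-p(S)\big),\qquad B_{j,i}=\max_{S\subseteq N\setminus\{i\}}\big(v_j(S)-p(S)\big).$$
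The *thresholds* of seller $i$ and the resulting *demand curve* are
$$t_{j,i}(\mathbf x)=A_{j,i}-B_{j,i}-c_i,\qquad d_i(y)=|\{j\in M: t_{j,i}(\mathbf x)>y\}|.$$
Neither depends on $x_i$, and $t_{j,i}\le v_j(N)$. Let $U(\mathbf x)$ be the total utility of the buyers.

**Observation 1.** *For arbitrary valuations, the following hold.*

1. *Buyer $j$ purchases item $i$ if $x_i<t_{j,i}$, and does not if $x_i>t_{j,i}$.*
2. *Raising $x_i$ from $\ell$ to $h$ lowers $U$ by $\int_\ell^h d_i(y)\,dy$.*
3. *$|t_{j,i}(\mathbf x)-t_{j,i}(\mathbf x')|\le\sum_{k\ne i}|x_k-x'_k|$.*
4. *If $\mathbf x\ge 0$ and $y\,d_i(y)\le\alpha\,x_i\,d_i(x_i)$ for all $i\in N$ and $y>0$, then $\mathbf x$ is an $\alpha$-equilibrium.*

*Proof.* The best set without $i$ gives buyer $j$ utility $B_{j,i}$, and the best set with $i$ gives $B_{j,i}+t_{j,i}-x_i$. This proves (1) and (2). Raising another price by $s$ lowers each of $A_{j,i}$ and $B_{j,i}$ by an amount in $[0,s]$, which gives (3). For (4), the current profit is at least $x_id_i(x_i)$, while the profit at a markup $y>0$ is at most $\lim_{z\uparrow y}z\,d_i(z)$. ∎

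### 3.1 Summary of results

The table gives the smallest $\alpha$ for which every market in the class has an $\alpha$-equilibrium.

| Supply | Buyers | Sellers | Smallest $\alpha$ |
|---|---|---|---|
| unlimited | submodular, or all monotone | unrestricted | exactly $m$ |
| unlimited | submodular, or all monotone | $n\ge2$ | between $\frac12\min\{m,\sqrt{mn}\}$ and $\min\{m,4\sqrt{mn}\}$ |
| unlimited | gross substitutes | any $n\ge2$ | between $\sqrt m$ and $2\lceil\sqrt{2m}\,\rceil$ |
| one copy, best buyer order | two gross substitutes buyers | four | unbounded |

Section 4 proves the first two rows and Section 5 the third. The upper bounds allow arbitrary costs, and the lower bounds use none.

The last row explains why we concentrate on unlimited supply. With a single copy of each item, buyers arrive in a fixed, known order and choose among the remaining items. Borodin and Rakheja ask whether some order always admits equilibrium prices. The answer is no, even approximately. We take a variant of their first example, which is bad for one order, together with its mirror image.

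**Example 2.** Let $\alpha\ge1$ and $0<\delta<1/\alpha^2$. There are four items with one copy each, no costs, and two buyers:
$$v_1(S)=\delta\,|S\cap\{1,2\}|+\min\{1,|S\cap\{3,4\}|\},$$
$$v_2(S)=\delta\,|S\cap\{3,4\}|+\min\{1,|S\cap\{1,2\}|\}.$$
Each valuation is the sum of an additive and a unit demand valuation on disjoint sets, and so is gross substitutes. Neither order of arrival admits an $\alpha$-equilibrium.

*Proof.* By symmetry, let buyer 1 arrive first, and suppose that $\mathbf p$ is an $\alpha$-equilibrium. Buyer 1 takes item $i\in\{1,2\}$ exactly when $p_i\le\delta$. Sellers 1 and 2 can therefore each earn $\delta$, so both must sell at positive prices. Buyer 2 takes at most one of these items, so we may assume $p_1\le\delta$.

Seller 2 could sell to buyer 2 at price 1. Hence $1/\alpha\le p_2\le1$. Seller 1 could then sell to buyer 2 at any price in $(\delta,p_2)$. Hence $p_2\le\alpha\delta<1/\alpha$, a contradiction. ∎

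## 4 The unlimited supply setting with submodular buyers

We prove the following theorem using Observation 4 and Lemmas 5, 6 and 8.

**Theorem 3.** *Let $m\ge2$ and let supply be unlimited.*

1. *Every market with monotone valuations and arbitrary costs has a $\min\{m,4\sqrt{mn}\}$-equilibrium. If the valuations are submodular and there are no costs, it can be chosen with $SW\ge OPT/3$.*
2. *If $n\ge2$, $\alpha\ge1$ and $\alpha(\alpha+n-2)<m(n-1)$, then some market with $n$ sellers, $m$ submodular buyers and no costs has no $\alpha$-equilibrium.*

We start with the estimate that gives the welfare guarantee. Let $V_i$ be the sum of those thresholds of seller $i$ that exceed $x_i$.

**Observation 4.** *Suppose the valuations are submodular and there are no costs. If $\int_0^{x_i}d_i(y)\,dy\le2V_i$ for all $i$, then $SW\ge OPT/3$.*

*Proof.* If $i\in S_j$, then $S_j\setminus\{i\}$ attains $A_{j,i}$, so $0\le t_{j,i}\le v_j(i\mid S_j\setminus\{i\})$. By submodularity these marginals sum to at most $v_j(S_j)$. Therefore $\sum_iV_i\le SW$.

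If $i\notin S_j$, then $S_j$ attains $B_{j,i}$, so $v_j(i\mid S_j)\le t_{j,i}\le x_i$. Submodularity now gives
$$OPT-SW\le\sum_j\sum_{i\notin S_j}v_j(i\mid S_j)\le\sum_i\sum_j\min\{t_{j,i},x_i\}=\sum_i\int_0^{x_i}d_i(y)\,dy\le2\,SW.\qquad∎$$

For seller $i$, let $\tau_{i,1}\ge\dots\ge\tau_{i,m}$ be the numbers $\max\{t_{j,i},0\}$ in sorted order. They also satisfy the bound in Observation 1(3). We omit the index $i$ when the seller is fixed.

**Lemma 5.** *Every market has an $m$-equilibrium with $\int_0^{x_i}d_i(y)\,dy\le V_i$ for all $i$.*

*Proof.* The map $\mathbf x\mapsto(\tau_{i,1}(\mathbf x)/m)_{i\in N}$ is continuous and sends $[0,\max_jv_j(N)]^n$ to itself. By Brouwer's theorem it has a fixed point $\mathbf x$.

Fix a seller $i$. If $\tau_1=0$, there is nothing to prove. Otherwise $x_i<\tau_1$, so $d(x_i)\ge1$ and $V_i\ge\tau_1$. For $y\le x_i$ we have $y\,d(y)\le mx_i$. For $y>x_i$ we have $y\,d(y)\le\tau_1d(x_i)=mx_id(x_i)$. Observation 1(4) applies, and $\int_0^{x_i}d\le mx_i=\tau_1\le V_i$. ∎

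This rule loses the full factor $m$ when one buyer purchases and all the others have thresholds just below the markup. To do better, we give each seller two continuous rules and let a potential function choose between them.

**Lemma 6.** *If $4\sqrt{mn}\le m$, there is a $4\sqrt{mn}$-equilibrium with $\int_0^{x_i}d_i(y)\,dy\le2V_i$ for all $i$.*

*Proof.* Set
$$b=\lceil\sqrt{2mn}\,\rceil,\qquad a=b+n-1,\qquad \eta=\frac{m(n-1)}b,\qquad \beta=a+2\eta+\frac ma .$$
Since $2\eta+m/a\le2mn/b\le\sqrt{2mn}\le a$ and $n\le m$, we have
$$\beta\le2a\qquad\text{and}\qquad\beta\le n+2\sqrt{2mn}\le4\sqrt{mn}\le m.\tag{1}$$
In particular, $2\le a\le m$. We construct a $\beta$-equilibrium.

*The two rules.* The high and low markups of seller $i$ are
$$h_i(\mathbf x)=\frac{\tau_{i,1}(\mathbf x)}a,\qquad \ell_i(\mathbf x)=\frac1{a^2}\max_{1\le k\le a}k\,\tau_{i,k}(\mathbf x).$$
We have $\ell_i\le h_i$. By Observation 1(3), each of these changes by at most $\frac1a\sum_{k\neq i}|x_k-x'_k|$ when $\mathbf x$ is replaced by $\mathbf x'$.

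For $H\subseteq N$, let $F_H:\mathbb R_+^n\to\mathbb R_+^n$ have $i$th coordinate $h_i$ if $i\in H$ and $\ell_i$ otherwise. This map is a contraction in the norm $\|\cdot\|_1$, with constant $q=(n-1)/a<1$. It therefore has a unique fixed point $\mathbf x^H$, and every $\mathbf z$ satisfies
$$\|\mathbf x^H-\mathbf z\|_1\le\frac{\|F_H(\mathbf z)-\mathbf z\|_1}{1-q}.\tag{2}$$

*The potential.* Let
$$\Phi(\mathbf x)=U(\mathbf x)+(a+\eta)\sum_{i\in N}x_i .$$
Its slope in coordinate $i$ is $a+\eta-d_i$, which lies in $[-m,m]$ by (1). Hence $|\Phi(\mathbf x)-\Phi(\mathbf x')|\le m\|\mathbf x-\mathbf x'\|_1$. Choose $H$ maximizing $\Phi(\mathbf x^H)$, and let $\mathbf x=\mathbf x^H$.

Fix a seller $i$. We may assume $\tau_1>0$. Write $h=h_i(\mathbf x)$ and $\ell=\ell_i(\mathbf x)$. Let $H'$ differ from $H$ only in the membership of $i$, and let $\mathbf z$ be $\mathbf x$ with $x_i$ replaced by the other one of $h$ and $\ell$.

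The thresholds of $i$ do not depend on $x_i$, so $F_{H'}(\mathbf z)$ and $\mathbf z$ agree in coordinate $i$. In each other coordinate they differ by at most $(h-\ell)/a$. By (2),
$$\|\mathbf x^{H'}-\mathbf z\|_1\le\frac{q}{1-q}(h-\ell)=\frac{n-1}b(h-\ell).$$
Since $\Phi(\mathbf x^{H'})\le\Phi(\mathbf x)$, it follows that
$$\Phi(\mathbf z)-\Phi(\mathbf x)\le\eta\,(h-\ell).\tag{3}$$
Let $D=d(x_i)$. Since $x_i\le h<\tau_1$, we have $D\ge1$ and $V_i=\tau_1+\dots+\tau_D$.

*Case 1: $x_i=h$.* Inequality (3) and Observation 1(2) give $\int_\ell^hd\le(a+2\eta)(h-\ell)$. Hence
$$\int_0^hd\le m\ell+(a+2\eta)h.\tag{4}$$
For $k\le D$ we have $k\tau_k\le V_i$. For $D<k\le a$ we have $k\tau_k\le ah=\tau_1\le V_i$. Thus
$$a^2\ell\le V_i,\qquad ah\le V_i\le ahD.$$
In particular $\ell\le hD/a$. Substituting in (4) gives both $\int_0^hd\le\beta hD$ and $\int_0^hd\le(\beta/a)V_i\le2V_i$.

For $y\le h$ we get $y\,d(y)\le\int_0^hd\le\beta hD$. For $y>h$ we get $y\,d(y)\le\tau_1D=ahD$.

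*Case 2: $x_i=\ell<h$.* Now (3) gives $\int_\ell^hd\ge a(h-\ell)$, so $D\ge a$. For $y\le\ell$ we have $y\,d(y)\le m\ell\le(m/a)\ell D$.

For $y>\ell$, let $k=d(y)\le D$. We may assume $k\ge1$, and then $y<\tau_k$. If $k\le a$, then $yk\le a^2\ell\le a\ell D$. If $k>a$, then $y<\tau_a\le a\ell$, and again $yk\le a\ell D$. Finally, $D\ge a$ implies $a^2\ell\le V_i$, so $\int_0^\ell d\le m\ell\le a^2\ell\le V_i$.

In both cases, Observation 1(4) applies with the factor $\beta$. ∎

Observation 4 and Lemmas 5 and 6 prove part (1) of the theorem.

A lower bound has to deal with the fact that a seller in an $\alpha$-equilibrium may charge only a $1/\alpha$ fraction of their best price. We use a team of sellers who jointly replace one item. Any one member can claim all the money that the team leaves to a buyer, so a large team can leave very little.

**Example 7.** Fix an integer $K\ge1$ and a small $\delta>0$. There are no costs. There is a distinguished item $0$, and each buyer $j\ge2$ has a team $T_j$ of $K$ other items, with
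$$v_j(S)=\begin{cases}K&\text{if }0\in S,\\ |S\cap T_j|&\text{otherwise.}\end{cases}$$
This is a coverage valuation, hence submodular. For $K=1$ it is unit demand. Buyer 1 is additive, with value 1 for item 0 and value $\delta$ for each team item. We consider two versions.

- In the *shared* version, all the $T_j$ are equal, so $n=K+1$. If $K=1$, buyers $2,\dots,m$ use the same tie-breaking rule.
- In the *disjoint* version, the $T_j$ are pairwise disjoint. Here we allow any deterministic tie-breaking rules, including ones that do not favor larger sets.

**Lemma 8.** *Let $\alpha\ge1$ and $\alpha(\alpha+K-1)<mK$. For sufficiently small $\delta$, neither version of Example 7 has an $\alpha$-equilibrium.*

*Proof.* The hypothesis implies $\alpha<m$. Let $\delta<1/(Km^2)$, suppose that $\mathbf p$ is an $\alpha$-equilibrium, and write $P_j=p(T_j)$.

Every seller can earn a positive profit from buyer 1, so every item has a positive price and is sold. In particular, team items have price at most 1. For buyer $j\ge2$, the set $T_j$ is therefore a best set without item 0, and $\{0\}$ is the unique best set with it. Seller 0 earns at least $1/\alpha$, so $p_0\ge1/(\alpha m)>1/m^2$.

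Suppose that some buyer $j\ge2$ purchases item 0. We claim that only buyer 1 then purchases from $T_j$. This is immediate in the disjoint version, and in the shared version with $K=1$. In the shared version with $K\ge2$, a tie would favor $T_j$ over $\{0\}$. Thus $p_0<P_j$, and all of the buyers $2,\dots,m$ purchase $\{0\}$. The claim gives $P_j\le K\delta<p_0$, which contradicts the choice of buyer $j$.

So seller 0 sells only to buyer 1, and $P_j\le p_0\le1$ for all $j\ge2$. Let $s$ be the number of buyers whose team is $T_j$. A seller $k\in T_j$ earns at most $sp_k+\delta$, and would sell to all $s$ of these buyers at any price below $p_k+p_0-P_j$. Therefore
$$p_k+p_0-P_j\le\alpha(p_k+\delta).$$
Summing over $k\in T_j$ and using $\alpha\delta\le m^3\delta\,p_0$, we obtain
$$P_j\ge\frac{K(p_0-\alpha\delta)}{\alpha+K-1}\ge\frac{K(1-m^3\delta)}{\alpha+K-1}\,p_0 .$$
At any price below $\min_jP_j$, seller 0 would sell to all $m$ buyers. Hence $m\min_jP_j\le\alpha p_0$, and so
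$$mK(1-m^3\delta)\le\alpha(\alpha+K-1).$$
This is false for small $\delta$. ∎

The shared version with $K=n-1$ proves part (2) of Theorem 3.

**Corollary 9.** *With unlimited supply, $m\ge2$ submodular buyers and $n\ge2$ sellers, the best factor that can be guaranteed is $\Theta(\min\{m,\sqrt{mn}\})$. If $n$ is unrestricted, it is exactly $m$.*

*Proof.* If $\alpha\le\frac12\min\{m,\sqrt{mn}\}$, then $\alpha^2\le m(n-1)/2$ and $\alpha(n-2)<m(n-1)/2$, so the inequality in Theorem 3(2) holds. For any fixed $\alpha<m$, it holds once $n$ is large. ∎

By the disjoint version, the factor $m$ cannot be improved by any choice of deterministic tie-breaking rules.

## 5 The case of gross substitutes buyers and an arbitrary number of sellers

We now remove the dependence on $n$. The following theorem is proved using Lemmas 11, 12 and 13.

**Theorem 10.** *With unlimited supply, $m\ge2$ gross substitutes buyers, any number of sellers and arbitrary costs, there is a $2\lceil\sqrt{2m}\,\rceil$-equilibrium. For integer values and costs, it can be computed with value queries in time polynomial in $n$, $m$ and the bit length of the numbers. For $1\le\alpha<\sqrt m$, an $\alpha$-equilibrium need not exist, even with two sellers, one additive buyer and $m-1$ unit demand buyers.*

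The lower bound is Lemma 8 with $K=1$. It extends to more sellers by adding worthless items. The disjoint version gives the same bound with $m$ sellers under every deterministic tie-breaking rule.

For the upper bound, we use the *single improvement property* of Gul and Stacchetti [7]. If a monotone valuation is gross substitutes and $S$ is not demanded at $\mathbf p$, then some set $T$ with $|T\setminus S|\le1$ and $|S\setminus T|\le1$ has strictly higher utility than $S$. This lets us replace the sum in Observation 1(3) by a maximum.

**Lemma 11.** *If $v_j$ is gross substitutes and $0\le\mathbf x\le\mathbf x'$, then*
$$0\le t_{j,i}(\mathbf x')-t_{j,i}(\mathbf x)\le\max_{k\in N}(x'_k-x_k).$$

*Proof.* Write $A=A_{j,i}$ and $B=B_{j,i}$. At any pricing, let $S$ attain $B$. We claim that $A$ is attained by $S$, or by $S\setminus\{k\}$ for some $k\in S$.

If $A=B$, then $S$ attains $A$ by monotonicity. Otherwise, give item $i$ the price $A-B-\epsilon>0$, so that $S$ is not demanded. An improving set must contain $i$. By single improvement, there is one of the form $S'\cup\{i\}$, where $S'$ is $S$ or some $S\setminus\{k\}$. It satisfies $v_j(S'\cup\{i\})-p(S')>A-\epsilon$. There are finitely many candidates for $S'$, so the claim follows by letting $\epsilon\to0$.

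Now move along the segment $\mathbf x+s\mathbf z$ for $0\le s\le1$, where $\mathbf z=\mathbf x'-\mathbf x$. Both $A$ and $B$ are continuous and piecewise linear in $s$. Away from the breakpoints, the derivative of each is $-z(R)$ for any set $R$ that attains it. By the claim, the derivative of $A-B$ is either $0$ or some $z_k$. Integrating proves the lemma. ∎

Let $\rho=\lceil\sqrt{2m}\,\rceil\ge2$. All positive markups will be powers of $\rho$, and we assign them from the top down. Because all sellers use the same grid, later rounds move the thresholds by at most a $1/\rho$ fraction of the current level.

**The algorithm.** Initially all sellers are *unsettled* and have markup 0. Let $g$ be the least of $1,\rho,\rho^2,\dots$ that is at least $\max_jv_j(N)$. While some unsettled seller has a positive threshold, perform the following round.

1. Replace $g$ by $g/\rho$. We call the new $g$ the *level* of the round.
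2. For each unsettled seller $i$, record $e_i=d_i(g)$. Let $E$ be the set of unsettled sellers with $e_i\ge1$. The set $E$ and the numbers $e_i$ stay fixed during the round.
3. Give each seller in $E$ the markup $g/\rho$.
4. Let $I_i=\int_{g/\rho}^g d_i(y)\,dy$, always evaluated at the current markups. As long as possible, apply one of the following moves to a single seller $i\in E$.
   - If $x_i=g/\rho$ and $I_i<(\rho-1)ge_i$, set $x_i=g$.
   - If $x_i=g$ and $I_i>\rho ge_i$, set $x_i=g/\rho$.
5. Declare the sellers in $E$ settled. Their markups never change again.

**Lemma 12.** *The algorithm terminates after $O(nm^{3/2})$ moves. For integer values and costs, it runs in polynomial time with value queries.*

*Proof.* Within a round, consider
$$\Psi(\mathbf x)=U(\mathbf x)+\left(\rho-\tfrac12\right)g\sum_{i\in E:\,x_i=g}e_i .$$
By Observation 1(2), raising $x_i$ changes $\Psi$ by $(\rho-\frac12)ge_i-I_i$, and lowering it changes $\Psi$ by the negative of this amount. Each move therefore increases $\Psi$ by more than $g/2$. During step 4, $\Psi$ stays in an interval of length at most $|E|mg(1+\rho)$. The round thus has at most $2|E|m(1+\rho)$ moves. The sets $E$ of different rounds are disjoint, which gives the bound on the number of moves.

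At most $n$ rounds settle a seller. The other rounds leave the thresholds unchanged and decrease $g$, so a positive threshold eventually exceeds $g$. Hence the algorithm terminates.

Suppose the data are integers. After a round of level $g\le1$, all thresholds are integer multiples of $g/\rho$. If the algorithm continues, one of the next two rounds therefore settles a seller. So there are $O(n+\log(1+\max_jv_j(N)))$ rounds. A threshold is determined by two demand computations, with the item priced at 0 and above $v_j(N)$. For gross substitutes, the greedy algorithm finds a demanded set with polynomially many value queries (see [11]). ∎

**Lemma 13.** *The final markups form a $2\rho$-equilibrium.*

*Proof.* We verify the condition in Observation 1(4). It holds for a seller who is never settled, since that seller has no positive threshold at the end.

Let seller $i$ be settled in the round of level $g$, and write $e=e_i$. Let $\hat d$ be the demand curve of $i$ at the end of that round, let $I=\int_{g/\rho}^g\hat d$, and let $d$ be the final demand curve. Lemma 11 gives three facts.

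**(a)** *All final thresholds of $i$ are at most $2\rho g$.* If this is the first round, all thresholds are always at most $\rho g$. Otherwise, $i$ was not in the set $E$ of the previous round. Its thresholds were thus at most $\rho g$ at the start of that round. From then to the end, each markup increases by an amount in $[0,\rho g]$.

**(b)** *$d(2g)\le e\le d(g)$.* From the start of the round of $i$ to the end, each markup increases by an amount in $[0,g]$.

**(c)** *$\hat d(y)\le d(y)\le\hat d(y-g/\rho)$ for all $y$.* After the round of $i$, each markup increases by an amount in $[0,g/\rho]$.

*Case 1: $x_i=g$.* No move was possible at the end of the round, so $I\le\rho ge$. For $y>g$, fact (a) gives $y\,d(y)\le2\rho g\,d(g)$. For $y\le g$, facts (c) and (b) and the inequality $2m\le\rho^2$ give
$$y\,d(y)\le\int_0^gd\le\frac{2mg}\rho+\int_{2g/\rho}^g\hat d(z-g/\rho)\,dz\le\rho g+I\le2\rho ge\le2\rho g\,d(g).$$

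*Case 2: $x_i=g/\rho$.* Let $D=d(g/\rho)$. No move was possible, so by (c),
$$(\rho-1)ge\le I\le\left(g-\frac g\rho\right)D .$$
Hence $D\ge\rho e\ge\rho$. We must show that $y\,d(y)\le2\rho\,x_iD=2gD$ for all $y>0$.

- If $y\le g/\rho$, then $y\,d(y)\le mg/\rho\le\rho g\le gD$.
- If $g/\rho<y\le2g$, then $d(y)\le D$, so $y\,d(y)\le2gD$.
- If $y>2g$, then (a) and (b) give $y\,d(y)\le2\rho ge\le2gD$. ∎

This completes the proof of Theorem 10.

## 6 Conclusion and Open problems

With unlimited supply, there are always prices at which the gain from deviating is bounded in terms of the number of buyers alone. The best such factor is $m$ for submodular buyers and $\Theta(\sqrt m)$ for gross substitutes buyers. With a single copy of each item there is no such bound, whichever order of the buyers we choose.

Three questions remain. First, our bounds for gross substitutes differ by a factor of about $\sqrt8$, and we do not know the right constant. Second, Theorem 10 comes with no welfare guarantee of the kind in Theorem 3. Is there always an $O(\sqrt m)$-equilibrium for gross substitutes buyers that obtains a constant fraction of the optimal welfare? Third, our lower bounds use the assumption of [3] that an indifferent buyer makes a deterministic choice, while our upper bounds do not. If indifferent buyers may randomize, tied sellers can share a buyer, and it would be interesting to know how much smaller the factor can then be.

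## References

[1] M. Babaioff, B. Lucier and N. Nisan. Bertrand networks. EC 2013. arXiv:1304.6806.

[2] M. Babaioff, N. Nisan and R. Paes Leme. Price competition in online combinatorial markets. WWW 2014. arXiv:1401.1559.

[3] A. Borodin and A. Rakheja. Electronic markets with multiple submodular buyers. arXiv:1907.11915, 2019.

[4] I. Caragiannis, A. Fanelli, N. Gravin and A. Skopalik. Efficient computation of approximate pure Nash equilibria in congestion games. FOCS 2011.

[5] B. R. Chaudhury, J. Garg, E. Sharma and J. Song. Equilibrium pricing in oligopolistic data markets. arXiv:2608.14018, 2026.

[6] H.-L. Chen and T. Roughgarden. Network design with weighted players. SPAA 2006.

[7] F. Gul and E. Stacchetti. Walrasian equilibrium with gross substitutes. *Journal of Economic Theory* 87, 1999.

[8] M. Hajiaghayi and S. Shin. Settling the time and structural complexity of Bertrand networks. arXiv:2611.22216, 2026.

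[9] A. S. Kelso and V. P. Crawford. Job matching, coalition formation, and gross substitutes. *Econometrica* 50, 1982.

[10] D. Monderer and L. S. Shapley. Potential games. *Games and Economic Behavior* 14, 1996.

[11] R. Paes Leme. Gross substitutability: an algorithmic survey. *Games and Economic Behavior* 106, 2017.

[12] H. R. Varian. A model of sales. *American Economic Review* 70, 1980.
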